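# A Tutte-Type Identity for Peaks in the Stable Matching Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In many-to-one stable matching, a firm's *peak* is the largest number of workers it can hire by changing its own capacity. Whether a firm is below, at or above its peak governs which manipulations can help it. We ask how often each case occurs when preferences are fixed and capacities vary. We consider $n$ firms and $m$ workers with strict, responsive preferences.

First, with complete lists, the number of ways to distribute $s$ seats so that exactly $k$ firms are below peak does not depend on the preferences. Second, with arbitrary lists, we count the capacity vectors that leave no seat empty by their unmatched workers and at-peak firms. The resulting polynomial has the subset expansion of a Tutte polynomial, with the sizes of one-to-one stable matchings supplying the rank function, although it need not come from any matroid. Third, waiting lists give a bijection between these capacity vectors and those of the market in which the two sides exchange roles. Finally, after a uniformly random addition of at most $\ell$ seats, the worst-case expected number of stable matchings is $(1+m/(\ell+n))^{\lfloor n/2\rfloor}$, up to a factor $2^{O(n)}$.

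## 1 Introduction

Stable matching [GS62] is the standard model for assigning students to schools and doctors to hospitals. Its input consists of preferences and capacities. A planner has little control over the former but often sets the latter, so one preference profile gives rise to a whole family of instances.

Gokhale, Narang, Singla and Vaish [GNSV24] identified a threshold within this family, which they call the *peak* of a firm. Overreporting capacity can help a firm only below its peak. Under the worker-proposing algorithm, the same is true of permuting its preference list. Above the peak, permuting the list is useless under every stable algorithm.

A firm's peak depends on the capacities of all the other firms through chains of rejections. The capacity vectors are therefore divided into regions whose shapes depend on the entire preference profile. We ask how large these regions are:

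> *For how many capacity vectors are a given number of firms, or a given set of firms, below, at or above their peaks?*

### Our Contributions

Throughout, preferences are strict and firms' preferences are responsive.

**A law that ignores preferences.** Suppose that lists are complete and that $s\ge m$ seats are distributed among the firms. In Section 3 we count the distributions that put exactly $k$ firms below peak, and find that the count is the same for every preference profile. The average number of firms below peak is $(n-1)m/(s+1)$. With incomplete lists, this is an upper bound.

**The peak polynomial.** Our main result, in Section 4, holds for arbitrary lists. Call a capacity vector *full* if no firm is above peak. Fix a set $A$ of workers and a set $B$ of firms. We prove that the following are equal in number:

- full vectors at which all of $A$ are unmatched and all of $B$ are at peak;
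- one-to-one submarkets whose stable matchings leave exactly $A\cup B$ single.

Thus unmatched workers and at-peak firms behave like the internally and externally active elements in Tutte's polynomial. The identity also gives the law of the set of firms above peak under independent geometric capacities, and it shows that counting full vectors is #P-complete.

**Duality.** In Section 5 we give each worker one seat for every waiting list that she heads, and exchange the roles of the two sides. This maps full vectors bijectively to full vectors, and applying it twice recovers the original capacities.

**Counting stable matchings.** In Section 6 we use the same tools to determine, up to a factor $2^{O(n)}$, the worst-case expected number of stable matchings after a uniformly random addition of at most $\ell$ seats. When $\ell$ is at least a fixed fraction of $m$, this number is $2^{O(n)}$, however many workers there are.

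### Related Work

**Capacity modification.** Sönmez [S97] initiated the study of manipulation via capacities. Aziz, Seedig and von Wedel [ASW15] observed that, under the worker-proposing algorithm, only oversubscribed firms can gain by permuting their lists. Bobbio et al. [BCLT22] and Chen and Csáji [CC23] optimize over capacity vectors. We know of no earlier work that counts capacity vectors according to the firms' peaks.

**Random markets and counting.** Ortega et al. [OZAZ26] count the students whom nobody envies, a statistic closely related to the number of firms at peak. They draw preferences at random, whereas ours are arbitrary. Section 3 applies the principle of deferred decisions [W72, K76] to capacities instead of preferences. Section 6 uses the exponential bound of Karlin, Oveis Gharan and Weber [KOW18] on the number of one-to-one stable matchings, whose base has since been improved [PP21, KWY26]. Applying such a bound directly, by splitting firms into seats, gives a bound exponential in $m$.

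**Cutoffs and cycles.** We use standard tools: cutoffs [BS99, AL16], envy-free matchings [WR18], rotations [IL86] and stable improvement cycles [EE08]. Lemmas 3 and 5 are versions of the known optimality tests based on the last two, and we prove them in the form we need. The map in Lemma 4 resembles Adachi's fixed-point operator [A00].

**Tutte polynomials.** The equality between the activity expansion and the subset expansion of a matroid is due to Tutte and Crapo [T54, C69]. The closest precedents for our results concern bipartite graphs without preferences. Postnikov [P09] proved a duality between the lattice points of two polytopes associated with the two sides of such a graph. Oh [O13] related lattice points of such polytopes to bases of transversal matroids and their activities. Both arguments use subdivisions of convex polytopes. In our setting the full vectors need not form a polymatroid, and the polynomial need not belong to any matroid (Example 1).

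## 2 Preliminaries

**Markets.** A *market* $M=\langle F,W,\succ\rangle$ has $n$ firms and $m$ workers. Each agent has a strictly ordered list of acceptable agents on the other side, all preferred to the outside option $\emptyset$. We assume, without loss of generality, that acceptability is mutual. Lists are *complete* if every firm–worker pair is acceptable. Firms have responsive preferences over sets, so stability depends only on the lists. A *capacity vector* $C=(c_f)_{f\in F}$ has nonnegative integer entries, and $|C|$ is their sum.

**Stability.** A *matching* $\mu$ assigns each worker $w$ to an acceptable firm $\mu(w)$ or to $\emptyset$. We write $\mu(f)$ for the set of hires of $f$, and call $(|\mu(f)|)_{f\in F}$ the *load vector*. The *waiting list* of $f$ at $\mu$ is $\{w: f\succ_w\mu(w)\}$.

A matching is *envy-free* if every firm prefers each of its hires to everyone on its waiting list. It is *stable for $C$* if, in addition, its load vector is at most $C$ and every firm with an empty seat has an empty waiting list. In particular, an envy-free matching is stable for its own load vector.

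**Proposition 1** ([GS62, RS90]). *Fix a market and a capacity vector.*

1. *There is a worker-optimal stable matching (WOSM), which every worker weakly prefers to every stable matching. The worker-proposing deferred acceptance algorithm (WPDA) returns it, whatever the order of proposals.*
2. *There is a firm-optimal stable matching (FOSM). Every worker weakly prefers every stable matching to it.*
3. *(Rural hospitals theorem.) All stable matchings have the same load vector and the same unmatched workers.*

**Peaks.** The *peak* $p_f$ at $C$ is the largest number of workers that $f$ hires in a stable matching when $c_f$ varies and the other capacities stay fixed. The firm is *below*, *at* or *above peak* according as $c_f<p_f$, $c_f=p_f$ or $c_f>p_f$. The following test is essentially in [GNSV24].

**Lemma 1.** *A firm is above peak if and only if it has an empty seat. It is below peak if and only if it rejects someone during WPDA, that is, its waiting list at the WOSM is nonempty.*

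*Proof.* Let $p$ be the number of proposals that $f$ receives in WPDA when its capacity is unlimited. If $c_f\ge p$, the run is unchanged, so $f$ rejects nobody and hires $p$ workers. If $c_f<p$, the run is unchanged until $f$ receives proposal number $c_f+1$. The firm then rejects someone, and it ends with $c_f$ workers. By the rural hospitals theorem, $p_f=p$, and both claims follow. ∎

**Full vectors.** A vector $C$ is *full* if no firm is above peak, or equivalently, if all seats are filled. Then $|C|\le m$. For a full vector, the *active set* $\operatorname{Act}(C)$ consists of the unmatched workers and the firms at peak.

**Submarkets.** For $X\subseteq F\cup W$, let $M[X]$ be the market restricted to $X$, with every capacity equal to one. Its stable matchings all have the same size $\nu(X)$ and leave the same set $S(X)$ of agents single.

## 3 Warmup: How Many Firms Are Below Their Peaks?

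Suppose that lists are complete and all workers rank the firms as $f_1\succ\dots\succ f_n$. Then $f_i$ is below peak exactly when $c_{f_1}+\dots+c_{f_i}<m$, and we can count with stars and bars. We show that the same count is correct for every complete profile.

**Theorem 1.** *Let $n\ge1$ and $s\ge m\ge1$. If lists are complete, then for $0\le k\le n-1$, the number of vectors with $|C|=s$ that put exactly $k$ firms below peak is*
$$\binom{m+k-1}{k}\binom{s-m+n-k-1}{s-m},$$
*and no such vector puts all firms below peak. Over all vectors with $|C|=s$, the average number of firms below peak is $(n-1)m/(s+1)$ for complete lists, and at most this for arbitrary lists.*

*Proof.* Run WPDA one proposal at a time, always choosing the lowest-indexed worker who can propose. Call a firm *open* until its first rejection. Whenever an open firm receives a proposal, write a star if it has a free seat and a bar otherwise. After the run, go through the remaining open firms in index order. For each, write one star per empty seat, followed by a bar.

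The word has one star per seat and one bar per firm. It ends with a bar, since if no firm remains open, the last symbol records the first rejection by the last open firm. Delete this final bar.

The word determines $C$. To decode it, restore the final bar and replay WPDA, reading one symbol whenever an open firm receives a proposal. A bar reveals that the firm's capacity equals its current load, which determines its behavior from then on. The symbols left after the run give the empty seats of the other firms.

There are $\binom{s+n-1}{n-1}$ vectors with $|C|=s$, and equally many words with $s$ stars and $n-1$ bars. The encoding is therefore a bijection.

By Lemma 1, the firms below peak correspond to the bars written during the run. During the run, the number of stars written equals the number of workers tentatively matched, so the run stops if it writes the $m$th star. Hence the number of firms below peak is at most the number of bars before the $m$th star. With complete lists and $s\ge m$, every worker is matched, and equality holds.

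The displayed product counts the words with $k$ bars before the $m$th star. Finally, each of the $s+1$ gaps determined by the stars contains $(n-1)/(s+1)$ bars on average, and $m$ of these gaps precede the $m$th star. ∎

## 4 The Peak Polynomial

With incomplete lists, the counts depend on the preferences. They nevertheless satisfy an exact identity, which also keeps track of *which* firms are at peak.

**Theorem 2.** *For every market and every $Z\subseteq F\cup W$,*
$$\#\{C\text{ full}: Z\subseteq \operatorname{Act}(C)\}=\#\{X\subseteq F\cup W: S(X)=Z\}.$$

Define the *peak polynomial* of $M$ by
$$T_M(x,y)=\sum_{C\text{ full}}x^{\#\text{unmatched workers}}\;y^{\#\text{firms at peak}}.$$
Multiplying Theorem 2 by $(x-1)^{|Z\cap W|}(y-1)^{|Z\cap F|}$ and summing over $Z$ gives the following.

**Corollary 1.** *For every market,*
$$T_M(x,y)=\sum_{X\subseteq F\cup W}(x-1)^{|X\cap W|-\nu(X)}\,(y-1)^{|X\cap F|-\nu(X)}.$$
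*In particular, the number of full vectors equals the number of submarkets, including the empty one, that have a perfect stable matching. Also, $T_M(x,y)=x^my^n$ whenever $(x-1)(y-1)=1$.*

For example, every market satisfies $\sum_{C\text{ full}}2^{|\operatorname{Act}(C)|}=2^{m+n}$.

To see the connection with matroids, put $Y=(X\cap F)\cup(W\setminus X)$ and $r(Y)=|W\setminus X|+\nu(X)$. The sum becomes
$$\sum_{Y\subseteq F\cup W}(x-1)^{m-r(Y)}(y-1)^{|Y|-r(Y)},$$
which is the formula defining the Tutte polynomial of a rank function $r$. With complete lists, $r(Y)=\min(|Y|,m)$, so $T_M$ is the Tutte polynomial of the uniform matroid $U_{m,m+n}$. In general $r$ is not a matroid rank function, yet Corollary 1 shows that the sum has nonnegative coefficients in $x$ and $y$.

**Example 1** (No underlying matroid). Consider the lists
$$f_1: w_2\succ w_1,\qquad f_2: w_2\succ w_3,\qquad w_1: f_1,\qquad w_2: f_1\succ f_2,\qquad w_3: f_2.$$
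There are seven full vectors. The last column of the table is explained in Section 5.

| $C$ | $\operatorname{Act}(C)$ | $\delta_M(C)$ |
|---|---|---|
| $(0,0)$ | $w_1,w_2,w_3$ | $(0,2,0)$ |
| $(0,1)$ | $w_1,w_3$ | $(0,1,1)$ |
| $(1,0)$ | $w_1,w_3$ | $(1,0,1)$ |
| $(0,2)$ | $w_1,f_2$ | $(0,1,0)$ |
| $(1,1)$ | $w_1,f_2$ | $(1,0,0)$ |
| $(2,0)$ | $w_3,f_1$ | $(0,0,1)$ |
| $(2,1)$ | $f_1,f_2$ | $(0,0,0)$ |

The maximal full vectors $(0,2)$ and $(2,1)$ have different sizes, so the full vectors do not form a polymatroid. Moreover, $T_M=x^3+2x^2+3xy+y^2$. A matroid with this Tutte polynomial would have five elements and would be disconnected, because the coefficient of $x$ vanishes [C67]. The polynomial would then factor. But it is a monic quadratic in $y$ whose discriminant $x^2(1-4x)$ is not a square. ∎

### 4.1 Some Observations about Cutoffs

A *cutoff profile* $t$ assigns each firm $f$ an initial segment $t_f$ of its list. We say that $f$ *admits* these workers. The matching $\mu_t$ sends each worker to her favorite firm that admits her, if there is one. It is envy-free, because $t_f$ contains all hires of $f$ and nobody on its waiting list.

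Let $\mu$ be stable for $C$. The *profile of $(C,\mu)$* is defined as follows:

- if $f$ has an empty seat, $t_f$ is its whole list;
- otherwise, $t_f$ is the shortest initial segment containing $\mu(f)$.

By stability, no firm admits anyone on its waiting list, so $\mu_t=\mu$.

Call $f$ *tight* if $|\mu(f)|=c_f>0$, and let its *last hire* $\lambda(f)$ be its least preferred hire. The *fallback graph* of $(C,\mu)$ has vertex set $F$. It has an arc from each tight firm $f$ to the second choice of $\lambda(f)$ among the firms that admit her, if she has one. This graph has no loops, and its out-degrees are at most one.

**Lemma 2.** *Let $\mu$ and $\mu'$ be stable for $C$ and $C'$, with profiles $t$ and $t'$. Let $H=\{f:t_f\supsetneq t'_f\}$. If $H\ne\emptyset$ and $c_f=c'_f$ for all $f\in H$, then $H$ contains a cycle of the fallback graph of $(C,\mu)$.*

*Proof.* Consider a worker $w$ with $\mu'(w)\in H$. The firm $\mu'(w)$ also admits her under $t$. Moreover,
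$$w\in t_g\ \text{ and }\ g\succeq_w\mu'(w)\quad\Longrightarrow\quad g\in H. \tag{1}$$
Indeed, if $g\notin H$, then $g$ admits $w$ under $t'$ and is strictly better for her than $\mu'(w)$, which is impossible.

Taking $g=\mu(w)$ shows that $\mu'(H)\subseteq\mu(H)$, where $\mu(H)$ is the set of workers hired by firms in $H$. No firm in $H$ admits its whole list under $t'$, so none has an empty seat at $\mu'$. Hence
$$|\mu'(H)|=\sum_{f\in H}c_f\ge|\mu(H)|.$$
It follows that $\mu'(H)=\mu(H)$ and that no firm in $H$ has an empty seat at $\mu$. Since $t_f\neq\emptyset$ for $f\in H$, all these firms are tight.

Let $f\in H$ and $w=\lambda(f)$. She is the last element of $t_f$, so $w\notin t'_f$. Thus $\mu'(w)\in H\setminus\{f\}$, and this firm admits her under $t$. Her second choice under $t$ therefore exists and is at least as good for her as $\mu'(w)$. By (1), it lies in $H$. So every vertex of $H$ has an arc into $H$, which gives a cycle. ∎

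**Lemma 3.** *A stable matching is the FOSM if and only if its fallback graph is acyclic.*

*Proof.* If $\mu$ differs from the FOSM $\mu'$, some worker $w$ has $f=\mu(w)\succ_w\mu'(w)$. Then $w\in t_f\setminus t'_f$, and Lemma 2 gives a cycle.

Conversely, given a cycle, remove $\lambda(f)$ from $t_f$ for every firm $f$ on it. Each of these workers moves to the next firm on the cycle, which still admits her because its own last hire is a different worker. Nobody else moves. The new matching is envy-free and has the same loads, and firms with empty seats still admit their whole lists. It is therefore stable. Some worker is worse off in it, so $\mu$ is not the FOSM. ∎

### 4.2 Proof of Theorem 2

The idea is that the test in Lemma 3 looks only at last hires. It therefore gives the same answer when all other hires are deleted.

Let $A=Z\cap W$ and $B=Z\cap F$. Let $\mathcal E$ be the set of envy-free matchings in which every worker of $A$ is unmatched and every firm of $B$ has an empty waiting list. If $\mu\in\mathcal E$ has load vector $C$, then $\mu$ is stable for the vector $C^+$ obtained by adding one seat to each firm of $B$. We define its profile, tight firms and fallback graph with respect to $C^+$.

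**Step 1: The left side counts the members of $\mathcal E$ with acyclic fallback graphs.** If $C$ is full and $Z\subseteq\operatorname{Act}(C)$, its WOSM has load vector $C$ and lies in $\mathcal E$, by Lemma 1.

Conversely, let $\mu\in\mathcal E$ have load vector $C$. Then $\mu$ is stable for $C$, so $C$ is full and leaves $A$ unmatched. The waiting lists at the WOSM are contained in those at $\mu$, so the firms of $B$ are at peak.

Thus the load vectors occurring in $\mathcal E$ are exactly the vectors counted on the left. For each such $C$, the rural hospitals theorem shows that the members of $\mathcal E$ with load vector $C$ are exactly the stable matchings for $C^+$. By Lemma 3, exactly one of them has an acyclic fallback graph.

**Step 2: The right side has a similar description.** Let $\mathcal P$ be the set of pairs $(X,\sigma)$ such that $S(X)=Z$ and $\sigma$ is stable in $M[X]$. By Lemma 3 applied to $M[X]$, the right side counts the members of $\mathcal P$ with acyclic fallback graphs.

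**Step 3: A bijection from $\mathcal E$ to $\mathcal P$ preserves the arcs.** Given $\mu\in\mathcal E$, let $\sigma$ match each tight firm to its last hire. None of these agents is in $Z$. Let $X$ consist of them together with $Z$. Every worker of $X$ has the same assignment in $\sigma$ as in $\mu$, so the waiting lists at $\sigma$ are those at $\mu$ restricted to $X$. Hence $\sigma$ is stable in $M[X]$, and $(X,\sigma)\in\mathcal P$.

Conversely, given $(X,\sigma)\in\mathcal P$, define a cutoff profile $t$ in $M$:

- a firm in $B$ admits its whole list;
- a firm $f$ matched in $\sigma$ admits its list down to $\sigma(f)$;
- a firm outside $X$ admits nobody.

The restriction of $t$ to $X$ is the profile of $\sigma$ in $M[X]$, so $\mu_t$ agrees with $\sigma$ on the workers of $X$. It follows that $\mu_t\in\mathcal E$. Its tight firms are those matched in $\sigma$, and their last hires are their partners in $\sigma$. So $\mu_t$ maps back to $(X,\sigma)$. Also, if $(X,\sigma)$ came from $\mu$, then $t$ is the profile of $\mu$, so $\mu_t=\mu$. The two maps are therefore inverse to each other.

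Finally, the arcs of a fallback graph are determined by which firms admit the last hires. This is the same for $\mu_t$ and $\sigma$, since firms outside $X$ admit nobody. The bijection thus preserves acyclicity, and Steps 1 and 2 give the theorem. ∎

### 4.3 Two Consequences

We first describe the set of firms above peak. By [GNSV24], these firms cannot gain by permuting their lists under any stable algorithm.

**Corollary 2.** *Fix a market and $0<q<1$. Draw capacities independently with $\Pr[c_f=j]=(1-q)q^j$ for $j\ge0$. Separately, form $X$ by keeping each firm with probability $q$ and each worker with probability $1-q$, independently. Then the set of firms above peak has the same distribution as $S(X)\cap F$.*

*Proof.* Fix $B\subseteq F$. By Lemma 1 and Step 1, the vectors whose above-peak set is $B$ are obtained by taking a full vector $C$ with $B\subseteq\operatorname{Act}(C)$ and adding at least one seat to each firm of $B$. Here $C$ is unique, since it is the load vector. The total probability of these vectors is $\sum_C q^{|C|+|B|}(1-q)^{n-|B|}$.

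If $U$ is the set of workers unmatched at $C$, then $q^{|C|}=\sum_{A\subseteq U}q^{m-|A|}(1-q)^{|A|}$. By Theorem 2, the probability therefore equals
$$\sum_{A\subseteq W}\#\{X:S(X)=A\cup B\}\;q^{m-|A|+|B|}(1-q)^{n+|A|-|B|}.$$
A set $X$ with $S(X)=A\cup B$ has $\nu(X)+|B|$ firms and $\nu(X)+|A|$ workers. Its probability is exactly the weight displayed. ∎

With complete lists, a vector is full exactly when $|C|\le m$, so there are $\binom{m+n}{n}$ full vectors. With arbitrary lists, the count is intractable.

**Theorem 3.** *Counting the full vectors of a market with arbitrary lists is #P-complete under polynomial-time Turing reductions.*

*Proof.* Membership in #P follows by running WPDA. We reduce from counting the independent sets of a bipartite graph, which is #P-complete [PB83]. View the graph as a market on its vertex set $V$, ordering each vertex's neighbors arbitrarily. For an integer $K\ge1$, add $K-1$ new agents at the top of the list of each $v\in V$, and $K$ new agents at the bottom. Each of them accepts only $v$. By Corollary 1, the full vectors of the new market are as many as its submarkets with a perfect stable matching.

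Such a submarket contains at most one new neighbor of each $v$, and contains one only if it contains $v$. Let $X$ be the set of vertices that are present and have no new top neighbor present. Each $v\notin X$ is either absent, or present together with one of its $K-1$ new top neighbors. This gives $K$ options. In the latter case the two agents rank each other first in the submarket, so they can be removed.

For $v\in X$, being matched to a new bottom neighbor creates the same blocking pairs as being single. Hence a perfect stable matching exists exactly when the vertices with a new bottom neighbor present are those of $S(X)$. The count is therefore
$$\sum_{X\subseteq V}K^{|V|-|X|}K^{|S(X)|}=\sum_{X\subseteq V}K^{|V|-2\nu(X)}.$$
The values at $K=1,\dots,|V|+1$ determine this polynomial. Its coefficient of $K^{|V|}$ counts the sets with $\nu(X)=0$, which are the independent sets. ∎

## 5 Capacities v/s Waiting Lists

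Let $M^*$ be the market with the same lists and the roles exchanged: workers have capacities, and each firm takes at most one partner. Corollary 1 implies that $T_{M^*}(x,y)=T_M(y,x)$. We now show that deferred acceptance itself realizes this symmetry.

The *head* of a nonempty waiting list is the member that the list's owner likes best. For a full vector $C$, let $\delta_M(C)$ record, for each worker, the number of waiting lists that she heads at the WOSM. The map $\delta_{M^*}$ is defined in the same way in $M^*$, where the firms propose.

**Theorem 4.** *For every market, $\delta_M$ is a bijection from the full vectors of $M$ to the full vectors of $M^*$, with inverse $\delta_{M^*}$. It preserves the active set: firms at peak become the unmatched agents, and unmatched workers become the agents at peak.*

For an envy-free matching $\mu$, let $\mu^*(f)$ be the head of the waiting list of $f$, or $\emptyset$ if that list is empty. Then $\mu^*$ is a matching of $M^*$.

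**Lemma 4.** *The matching $\mu^*$ is envy-free in $M^*$, and $\mu^{**}=\mu$.*

*Proof.* The waiting list of a worker $w$ at $\mu^*$ is $L=\{f:w\succ_f\mu^*(f)\}$. If $w$ is matched in $\mu$, envy-freeness gives $\mu(w)\in L$. If $f\succ_w\mu(w)$, then $w$ is on the waiting list of $f$, so $f\notin L$. Thus $\mu(w)$ is the head of $L$ when $w$ is matched, and $L$ is empty otherwise. This proves $\mu^{**}=\mu$.

Every firm with $\mu^*(f)=w$ satisfies $f\succ_w\mu(w)$, so $w$ prefers it to every member of $L$. Hence $\mu^*$ is envy-free. ∎

Let $D(\mu)$ be the digraph on $F\cup W$ with arcs $w\to\mu(w)$ and $f\to\mu^*(f)$, omitting arcs to $\emptyset$.

**Lemma 5.** *An envy-free matching $\mu$ is the WOSM for its load vector if and only if $D(\mu)$ is acyclic.*

*Proof.* Given a cycle, move $\mu^*(f)$ to $f$ for every firm $f$ on it. Loads are unchanged, and the workers who move are better off. Waiting lists only shrink, and each new hire headed her firm's old waiting list. The result is therefore envy-free, so $\mu$ is not the WOSM.

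Conversely, suppose that the WOSM $\mu'$ differs from $\mu$. Let $U\ne\emptyset$ be the set of workers who strictly prefer $\mu'$, and let $H=\mu'(U)$. All other workers have the same assignment in both matchings. Since loads agree, each firm hires equally many workers of $U$ in both. So every worker of $U$ has an arc into $H$.

Now let $f=\mu'(w)$ with $w\in U$. Then $w$ is on the waiting list of $f$ at $\mu$, so its head $h$ exists and $h\succeq_f w$. If $h\notin U$, then $h\succ_f w$ and $h$ is still waiting for $f$ at $\mu'$, contradicting stability. So every firm of $H$ has an arc into $U$, and $U\cup H$ contains a cycle. ∎

*Proof of Theorem 4.* By Lemma 5, taking the WOSM identifies the full vectors of a market with its envy-free matchings for which $D(\mu)$ is acyclic. By Lemma 4, $\mu\mapsto\mu^*$ is a bijection between the envy-free matchings of $M$ and $M^*$, its inverse is given by the same rule, and $D(\mu^*)=D(\mu)$. It therefore restricts to a bijection between the acyclic ones. If $\mu$ is the WOSM for $C$, the load vector of $\mu^*$ is $\delta_M(C)$. By Lemma 1, the active set in either market is the set of sinks of the common digraph. ∎

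With complete lists, the full vectors of $M^*$ are all vectors of sum at most $n$. This gives a unique solution to a planner's problem.

**Corollary 3.** *Suppose that lists are complete. Prescribe integers $d_w\ge0$ with $\sum_w d_w\le n$. There is exactly one vector $C$ with $|C|\le m$ at which each worker $w$ heads exactly $d_w$ waiting lists under WPDA. One run of deferred acceptance in $M^*$ finds it.*

## 6 Stable Matchings after Adding Random Seats

Last hires also control the number of stable matchings as capacities vary. We use the following bound. It extends to incomplete lists, because appending the missing agents to the ends of the lists keeps every perfect stable matching stable.

**Proposition 2** ([KOW18]). *There is a constant $\gamma\ge1$ such that a one-to-one market with $j$ agents on each side has at most $\gamma^j$ perfect stable matchings.*

**Theorem 5.** *Let $n\ge2$, $m\ge1$ and $\ell\ge0$, and put $k=\lfloor n/2\rfloor$ and $z=m/(\ell+n)$. Let $\Delta$ be uniform among the nonnegative integer vectors on $F$ with sum at most $\ell$. For every market and every initial vector $C^0$, the expected number of stable matchings for $C^0+\Delta$ is at most*
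$$(2e)^n\gamma^k(1+z)^k.$$
*For some market, possibly with incomplete lists, and some $C^0$, it is at least $15^{-n}(1+z)^k$.*

We prove the upper bound here and the lower bound in Appendix A.

*Proof of the upper bound.* We count pairs $(C,\mu)$ in which $C$ is a possible value of $C^0+\Delta$ and $\mu$ is stable for $C$. For each pair, form a set $G$ by choosing one firm from each cycle of the fallback graph. These cycles are disjoint and have length at least two, so $|G|\le k$. Record the matching $\sigma=\{(f,\lambda(f)):f\in G\}$ and the capacities outside $G$.

The record determines the pair. If two pairs have the same record, their profiles agree on $G$, so the set $H$ of Lemma 2 avoids $G$. Their capacities then agree on $H$. If $H$ were nonempty, it would contain a cycle avoiding $G$, which is impossible. Exchanging the two pairs shows that their profiles, and hence their matchings, are equal. The capacities on $G$ equal the loads, so they agree too.

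By envy-freeness, $\sigma$ is a perfect stable matching of the submarket formed by its own agents. Hence at most $\binom nj\binom mj\gamma^j\binom{\ell+n-j}{n-j}$ records have $|G|=j$. There are $\binom{\ell+n}{n}$ choices of $\Delta$, and
$$\binom mj\frac{\binom{\ell+n-j}{n-j}}{\binom{\ell+n}{n}}\le\frac{m^j}{j!}\left(\frac{n}{\ell+n}\right)^j\le e^nz^j.$$
The expectation is therefore at most $e^n\sum_{j\le k}\binom nj(\gamma z)^j\le(2e)^n\gamma^k(1+z)^k$. ∎

## 7 Concluding Remarks

An individual firm's peak depends on the whole preference profile, but peaks obey exact laws once we count over all capacity vectors. With complete lists, the number of firms below peak has a distribution that is independent of the preferences. With arbitrary lists, being at peak is dual to being unmatched, and the two statistics together have a Tutte-type expansion.

**Future Work.** Theorem 3 leaves open whether the number of full vectors can be approximated efficiently. It would also be interesting to characterize the polynomials that arise as $T_M$. Finally, our proof of Theorem 2 relies on each firm having a single cutoff, and we do not know whether an analogue holds for substitutable preferences.

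## Appendix A: Omitted Material from Section 6

*Proof of the lower bound in Theorem 5.* If $z<6$, the claimed bound is at most one and holds for every market. Otherwise, put
$$K=\lfloor z/3\rfloor\ge(1+z)/7,\qquad r=2\lfloor\ell/n\rfloor,\qquad h=(r+1)K.$$

**Construction.** The market consists of $k$ disjoint blocks. A block has two firms $a$ and $b$, each with initial capacity $h$, and three groups of workers:

- $P$ has $h$ workers with the list $a\succ b$;
- $Q$ has $h$ workers with the list $b\succ a$;
- $R$ has $r$ workers who accept only $a$.

Firm $b$ ranks $P$ above $Q$. Firm $a$ ranks $Q$ first. Its list continues with $r$ repetitions of the pattern "$K-1$ workers of $P$, then one worker of $R$", and ends with the rest of $P$. The blocks use at most $3k(r+1)K\le3(\ell+n)K\le m$ workers. All remaining agents have empty lists.

**Stable matchings in a block.** Suppose that $a$ and $b$ receive $\alpha,\beta\le\lfloor\ell/n\rfloor$ extra seats, and let $u=\alpha+\beta\le r$. Choose any of the $K$ integers $i$ with $u(K-1)\le i\le(u+1)(K-1)$.

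Let $a$ admit all of $Q$, its top $u$ workers of $R$ and its top $i$ workers of $P$. Let $b$ admit all of $P$ and its top $i+\beta\le h$ workers of $Q$. Both sets are initial segments. In the induced matching, $a$ hires $u+i+(h-i-\beta)=h+\alpha$ workers, and $b$ hires $(h-i)+(i+\beta)=h+\beta$ workers. The matching is envy-free and fills all seats, so it is stable. Different values of $i$ give different matchings.

**Averaging.** The market therefore has at least $K^k$ stable matchings whenever every coordinate of $\Delta$ is at most $\lfloor\ell/n\rfloor$. This event has probability
$$\frac{(\lfloor\ell/n\rfloor+1)^n}{\binom{\ell+n}{n}}\ge\frac{\big((\ell+n)/(2n)\big)^n}{\big(e(\ell+n)/n\big)^n}=(2e)^{-n}.$$
Since $2e\sqrt7<15$, the expected number of stable matchings is at least $15^{-n}(1+z)^k$. ∎
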